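\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}

\title{A Sharp Stiffness Threshold for Quadratic Formation Potentials in Cooperative Source Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents, in dimension at least two, that descend the sum of a drifting scalar field and a formation potential with the standard step size. The field has an $L_f$-Lipschitz gradient and Polyak-\L{}ojasiewicz (PL) constant $\mu_f$. Michael, Manzie, Wood, Zelazo and Shames state that such a network tracks the source if the potential has PL constant at least $\mu_f$. We show that this is insufficient and locate the correct threshold. For a quadratic potential with algebraic connectivity $\lambda$ and bounded gradient errors, the tracking error is bounded if $\lambda\ge L_f-\mu_f/16$. If $K\mu_f\le\lambda\le L_f-K\mu_f$, an arbitrarily slow drift makes it diverge from an open set of initial states. Here $K$ depends only on the number of agents, and is absolute for equally weighted rings. For all local, translation invariant potentials whose growth constant is large compared with $\mu_f$, and $L_f\ge3\mu_f$, we prove a lower bound on the worst case error that grows as the graph becomes less connected. It is tight for small formations on graphs of bounded degree. Finally, we construct a field of constant condition number in which their gradient free algorithm loses the source from a perfect $2\times8$ formation.
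\end{abstract}

\section{Introduction}
A group of mobile sensors can search for the source of a signal by pooling its readings, estimating the slope of the field and moving downhill. Such schemes usually combine a force that follows the field with a force that holds the group in a useful shape. This paper asks how strong the second force has to be, and what its strength costs.

In~\cite{ogren}, artificial potentials hold the vehicles around a virtual body that climbs the gradient. In~\cite{brinon}, a circular formation is steered by consensus. Building on~\cite{michael20}, Michael, Manzie, Wood, Zelazo and Shames~\cite{source} dispense with both leaders and consensus: each agent descends the sum of the field and a formation potential. The field may drift, and it need only be smooth and satisfy the Polyak-\L{}ojasiewicz (PL) inequality~\cite{karimi}. Their convergence theorem asks that the PL constant of the potential be at least that of the field. Its proof takes the sum of the two functions to be PL. The PL inequality is known not to be preserved by sums in general. Here, however, all agents see the same field and the potential may be a convex quadratic, so the conclusion could still have been true.

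Related questions arise for diffusively coupled systems. Identical systems synchronise when the coupling dominates their Lipschitz constant~\cite{chs,hale}, and the easy case of our positive result uses this argument. Smale~\cite{smale} showed that coupling two globally stable systems can produce oscillations, see also~\cite{pogromsky}. Those examples are not gradient systems. In optimisation, the law of~\cite{source} with a quadratic potential is decentralised gradient descent~\cite{yuan,zeng}, up to the formation offsets. Guarantees for decentralised methods under the PL inequality, such as~\cite{xin}, impose sufficient conditions involving the spectral gap, while~\cite{vogels} shows that the gap can be pessimistic when agents share a convex objective. The network lower bounds of~\cite{scaman} give different objectives to different agents. The lower bounds of~\cite{madden,vanscoy} for time-varying problems, and of~\cite{yue} for PL functions, concern a single optimiser. We know of no earlier result that determines the coupling needed in a common PL field.

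\paragraph*{Contributions}
Let $L_f$ and $\mu_f$ be the smoothness and PL constants of the field, and $\eta$ its drift per step. In dimension at least two, and for the step sizes of~\cite{source},
\begin{itemize}
\item we prove that a quadratic potential of algebraic connectivity $\lambda\ge L_f-\mu_f/16$ tracks the source under bounded gradient errors;
\item we construct fields in which the error diverges, even with exact gradients, whenever $K\mu_f\le\lambda\le L_f-K\mu_f$, where $K$ depends only on the number of agents. This disproves the convergence theorem of~\cite{source} for the composite law;
\item we bound the worst case error below by $\sqrt{L_f\eta/a}/(19\mu_f)$, where $a$ is the algebraic connectivity of the unweighted graph. The bound holds when $L_f\ge3\mu_f$, for every local, translation invariant potential whose growth constant is large compared with $\mu_f$. Small formations on graphs of bounded degree attain it up to a constant;
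\item we show that the simplex gradient algorithm of~\cite{source}, with the potential proposed there, can lose the source from a perfect rectangular formation of sixteen agents, once $L_f/\mu_f$ exceeds an absolute constant.
\end{itemize}

Section~\ref{sec:prob} fixes the model. Section~\ref{sec:quad} establishes the threshold for quadratic potentials, and Section~\ref{sec:gen} treats general potentials. The gradient free example is in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}
Throughout, $n\ge2$ agents move in $\R^d$, $d\ge2$, and communicate over a fixed, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Its maximum degree is $\Delta$, and $a$ is the smallest nonzero eigenvalue of its unweighted Laplacian. We write points as $x=(u,w,z)\in\R\times\R\times\R^{d-2}$. Bold symbols stack the corresponding quantities of all agents. A configuration $\bx$ is \emph{centred} if its centroid is the origin, and $P$ is the orthogonal projection onto centred configurations.

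Let $\F(\mu,L)$ be the class of functions $f:\R^d\to\R$ that have an $L$-Lipschitz gradient, attain their minimum $f^*$ on a set $\mathcal X^*_f$, and satisfy the PL inequality $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$. The class is invariant under the dilations $f\mapsto R^2f(\cdot/R)$. Its members satisfy~\cite{karimi}
\begin{equation}\label{eq:qg}
f(x)-f^*\ge\tfrac{\mu}{2}\,d(x,\mathcal X_f^*)^2 .
\end{equation}

\begin{assum}[Fields]\label{ass:field}
For all $k\ge0$, $f_k\in\F(\mu_f,L_f)$ and $\sup_x|f_{k+1}(x)-f_k(x)|\le\eta$. The condition number is $\kappa:=L_f/\mu_f\ge1$.
\end{assum}
This implies $|f^*_{k+1}-f^*_k|\le\eta$, so it is the setting of~\cite{source} with both drift constants equal to $\eta$.

\begin{defn}\label{def:pot}
A \emph{formation potential} is a function $\phi:\R^{nd}\to[0,\infty)$ such that
\begin{enumerate}
\item $\nabla\phi$ is $L_\phi$-Lipschitz;
\item $\phi$ is translation invariant, that is, $\phi(\bx)=\phi(P\bx)$;
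\item $\liminf_{\|P\bx\|\to\infty}2\phi(\bx)/\|P\bx\|^2\ge\mu_\phi$ for a \emph{growth constant} $\mu_\phi>0$;
\item the block $\nabla_i\phi$ of the gradient depends only on agent $i$ and its neighbours.
\end{enumerate}
Its \emph{stiffness} is $s_\phi:=\liminf 2\phi(\bx)/\|\bu\|^2$, taken over centred $\bx$ with $\|\bu\|\to\infty$.
\end{defn}
In place of the second and third properties, \cite{source} asks for a PL inequality with constant $\mu_\phi\ge\mu_f$. The second property holds for any function of relative positions. By~\eqref{eq:qg}, the PL inequality implies the third if the minimising formations have bounded diameter. The main example is the \emph{quadratic potential}
\begin{equation}\label{eq:quad}
\phi(\bx)=\phi^*+\tfrac12(\bx-\hat\bx)^T\Lap(\bx-\hat\bx),
\end{equation}
where $\phi^*\ge0$, $\Lap$ is a Laplacian of $\mathcal G$ with positive edge weights acting on each coordinate, and $\hat\bx$ is a centred formation of radius $h:=\max_i\|\hat x^{(i)}\|$. Let $\lambda$ be the smallest nonzero eigenvalue of $\Lap$. The stiffness, growth constant and PL constant of~\eqref{eq:quad} all equal $\lambda$, and $L_\phi=\|\Lap\|$.

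The composite law of~\cite{source} is
\begin{equation}\label{eq:dyn}
x^{(i)}_{k+1}=x^{(i)}_k-\alpha\big(\nabla f_k(x^{(i)}_k)+\varepsilon^{(i)}_k+\nabla_i\phi(\bx_k)\big),\qquad 0<\alpha\le\frac1{L_f+L_\phi}.
\end{equation}
Step sizes always lie in this range. Except in Section~\ref{sec:ex}, we assume the following.
\begin{assum}[Gradient errors]\label{ass:err}
$\|\varepsilon_k^{(i)}\|\le\bar\varepsilon$ for all $i$ and $k$.
\end{assum}

\begin{prob}
Let $E_k:=\big(\frac1n\sum_i d(x_k^{(i)},\mathcal X^*_{f_k})^2\big)^{1/2}$. Determine which potentials keep $\limsup_kE_k$ bounded over all admissible fields and initial states, and how small the bound can be.
\end{prob}

\section{Cooperative Descent with Quadratic Potentials}\label{sec:quad}
We first show that the PL inequality survives the addition of a sufficiently stiff potential.

\begin{lem}\label{lem:pl}
Let $f\in\F(\mu_f,L_f)$ and $\lambda\ge L_f-\mu_f/16$. Then $G(\by):=\sum_if(y^{(i)})+\frac12\by^T\Lap\by$ satisfies the PL inequality with constant $\mu_G=\mu_f/(600\kappa^2)$. If $\lambda\ge2L_f$, one may take $\mu_G=\mu_f/6$.
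\end{lem}
\begin{proof}See Appendix~\ref{app:pl}.\end{proof}

\begin{thm}\label{thm:upper}
Let $\phi$ be quadratic with $\lambda\ge L_f-\mu_f/16$. Under Assumptions~\ref{ass:field} and~\ref{ass:err}, every trajectory of~\eqref{eq:dyn} satisfies
\[
\limsup_{k\to\infty}E_k\le h+\sqrt{\frac{(L_fh+\bar\varepsilon)^2+4\eta/\alpha}{\mu_f\mu_G}} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

A softer formation can be caught astride a ridge. If the ridge has curvature $-\lambda$, it pushes the agents apart exactly as hard as the slowest mode of the formation pulls them together. The PL inequality forces the crest to slope towards the source, so the formation would slide off. We prevent this by cutting a notch into the flanks, where the gradient is large and the PL inequality has room to spare. Near the agents the field will be
\begin{equation}\label{eq:model}
q(u,w,z)=-\tfrac{\ell}{2}u^2+\omega(u)+\delta\,(1-b(u))\,w+\tfrac{\delta^2}{2}\|z\|^2 .
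\end{equation}
Here $\delta$ is the slope of the crest, $b$ describes the notch and $\omega$ is a small correction. Below, $\|\cdot\|_{C^2}$ is the largest modulus on $[-2,2]$ of a function and its first two derivatives.

\begin{lem}\label{lem:ridge}
For every $\nu\ge1$ there is $C_\nu\ge3$ with the following property. Let $\ell\in[\frac13,2]$, $\delta>0$ and $C_\nu\delta^2\le\tau\le1/C_\nu$. Let $b,\omega$ be smooth, with $b(0)=0$, $\|b\|_{C^2}\le\nu$ and $\|\omega\|_{C^2}\le\tau$. Then there is $f\in\F(\delta^2/C_\nu,\ \ell+C_\nu\tau)$ such that
\begin{enumerate}
\item $f-q$ is constant on the set $Q:=\{|u|\le1,\ |w|\le\tau/\delta\}$;
\item $f^*=0$, and the only minimiser is $(0,-2/\delta,0)$;
\item $|2f(x)-x^T\nabla f(x)|\le C_\nu$ and $|\partial f(x)/\partial\ell|\le2$ for all $x$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:ridge}.\end{proof}

Next we need a configuration in which the forces of some model~\eqref{eq:model} balance those of the potential. We obtain it from a minimisation involving the continuous, $2$-homogeneous function
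\begin{equation}\label{eq:theta}
\Theta(\bx):=-\frac{n\delta}{\|\bu\|}\sum_iu_i^2w_i+\frac{\delta^2}2\|\bz\|^2 .
\end{equation}
The first term is read as zero when $\bu=0$, and its modulus is at most $n\delta\|\bu\|\|\bw\|$.

\begin{lem}\label{lem:balance}
Let $\phi$ be a formation potential and let $\Psi$ be continuously differentiable. Suppose that $\phi+\Theta-\Psi(\|\bu\|)$ is minimised over centred configurations at $r\bp$, where $r>0$ and $\bp=(\bu,\bw,\bz)$ has $\|\bu\|=1$. Then $\nabla_i\phi(r\bp)=-r\nabla q(p^{(i)})$ for all $i$, where $q$ is given by~\eqref{eq:model} with
\[
b(u)=nu^2,\qquad\omega(u)=2\delta(\bu^T\bw)u,\qquad\ell=\frac{\Psi'(r)}r-n\delta\sum_iu_i^2w_i .
\]
Moreover $\|b\|_{C^2}=4n$. If $\tau\ge4\delta\|\bw\|$, then $\|\omega\|_{C^2}\le\tau$ and every $p^{(i)}$ lies in $Q$.
\end{lem}
\begin{proof}
Since $\nabla\phi$ is centred, minimality gives $\nabla\phi=-P\nabla(\Theta-\Psi)$ at $r\bp$. There, the $i$-th block of $\nabla(\Theta-\Psi)$ is $r\,(-\ell u_i-2n\delta u_iw_i,\ -n\delta u_i^2,\ \delta^2z_i)$. The mean of the blocks is $r\,(-2\delta\bu^T\bw,\ -\delta,\ 0)$, and subtracting it leaves $r\nabla q(p^{(i)})$. The remaining claims follow from $\|\bu\|=1$.
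\end{proof}

Finally, a very small change of the field fixes its curvature at the agents, which will make the balance stable.

\begin{lem}\label{lem:pin}
Let $f\in\F(\mu,L)$ with $L\ge\frac13$, let $L'>L$, and let $p^{(1)},\dots,p^{(n)}\notin\mathcal X_f^*$. There are $\tilde f\in\F(\mu/2,L')$, with the same minimisers and minimum, and $\rho\in(0,\frac12]$ such that
\[
\nabla\tilde f(x)=\nabla f(p^{(i)})+\tfrac13(x-p^{(i)})\quad\text{whenever }\|x-p^{(i)}\|\le\rho .
\]
The difference $\tilde f-f$ can be taken arbitrarily small in $C^1$ and supported arbitrarily near the $p^{(i)}$.
\end{lem}
\begin{proof}See Appendix~\ref{app:pin}.\end{proof}

Dilating the resulting field slowly carries the source away, while the agents stay on the ridge. This gives our main result.

\begin{thm}\label{thm:lower}
There is a constant $K$, depending only on $n$, with the following property. Let $\phi$ be quadratic with
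\[
K\mu_f\le\lambda\le L_f-K\mu_f .
\]
For every step size, every $\eta,\bar\varepsilon\ge0$ and every $D>0$, there are fields satisfying Assumption~\ref{ass:field}, each with a unique minimiser and $f_k^*=0$, and an open ball of initial states, such that for all errors satisfying Assumption~\ref{ass:err},
\[
d(x_k^{(i)},\mathcal X^*_{f_k})^2\ge D^2+\frac{\eta k}{K\mu_f}\qquad\text{for all $i$ and $k$.}
\]
For rings with equal weights, $K$ can be taken independent of $n$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus, when $\kappa\ge2K$, the stiffness above which tracking is guaranteed lies between $L_f-K\mu_f$ and $L_f-\mu_f/16$. The rate of divergence is also of the largest possible order. With exact gradients a step of~\eqref{eq:dyn} does not increase the composite function $\hat f_k(\bx):=\sum_if_k(x^{(i)})+\phi(\bx)$, so~\eqref{eq:qg} gives $E_k^2\le O(1)+4\eta k/\mu_f$.

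\begin{rem}
Take $\bar\varepsilon=0$ and $\eta>0$ in Theorem~\ref{thm:lower}. All hypotheses of the convergence theorem in~\cite[Section~3]{source} then hold: the potential is PL with constant $\lambda\ge\mu_f$, and it dominates the zero gradient error.\footnote{The statement there refers to the uncoupled dynamics, but its proof and its application concern~\eqref{eq:dyn}.} Placing the formation at the source shows that $\min\hat f_k\le\phi^*+nL_fh^2/2$, so the asserted bound on the distance to the minimisers of $\hat f_k$ is finite. By~\eqref{eq:qg}, those minimisers keep every agent within $\sqrt{n\kappa}\,h$ of the source. The distance to them therefore diverges, and the bound fails. Theorem~\ref{thm:upper} is a replacement for quadratic potentials. The single agent lemma and the gradient error bounds of~\cite{source} are not affected.
\end{rem}

\section{General Potentials and Tracking Error}\label{sec:gen}
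One might hope to avoid the ridge with a nonlinear potential, or with one that is not PL, as proposed in the conclusion of~\cite{source}. Within Definition~\ref{def:pot}, nearly the same stiffness remains necessary.

\begin{thm}\label{thm:general}
There is a constant $K'$, depending only on $n$, with the following property. Let $\phi$ be a formation potential with
\[
s_\phi\le\Big(1-K'\sqrt{\mu_f/\mu_\phi}\Big)L_f .
\]
For every $D>0$ there are a static field in $\F(\mu_f,L_f)$ and a nonempty open set of initial states from which~\eqref{eq:dyn}, with exact gradients, keeps every agent at distance at least $D$ from the source for all time.
\end{thm}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

On a poorly connected graph, stiffness requires a large Lipschitz constant.

\begin{lem}\label{lem:local}
Every formation potential satisfies $\mu_\phi\le s_\phi\le aL_\phi$.
\end{lem}
\begin{proof}
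The first inequality follows from $\|\bu\|\le\|\bx\|$. For the second we may assume that $\phi$ is smooth, because mollification preserves Definition~\ref{def:pot} and changes $\phi$ by a bounded amount. The matrix $H_{ij}=\partial^2\phi/\partial u_i\partial u_j$ is symmetric, has zero row sums, vanishes at distinct nonadjacent pairs, and has entries of modulus at most $L_\phi$. Let $v$ be a unit eigenvector of the unweighted Laplacian for the eigenvalue $a$. Then $v^THv=-\sum_{\{i,j\}\in\mathcal E}H_{ij}(v_i-v_j)^2\le aL_\phi$ everywhere. Integrating twice along the ray $\bu=Rv$, $\bw=0$, $\bz=0$ gives $\phi\le aL_\phi R^2/2+O(R)$.
\end{proof}

A large $L_\phi$ forces a short step, and a short step makes the network lag. Let $M(\phi,\alpha)$ be the supremum of $\limsup_kE_k$ over all initial states and all fields satisfying Assumption~\ref{ass:field}, with exact gradients.

\begin{thm}\label{thm:price}
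Let $\kappa\ge3$. Every formation potential with $\mu_\phi\ge4K'^2\mu_f$ satisfies, for every step size,
\[
M(\phi,\alpha)\ge\frac{1}{19\mu_f}\sqrt{\frac{L_f\eta}{a}} .
\]
The quadratic potential with all weights equal to $2L_f/a$, and $\alpha=1/(L_f+L_\phi)$, satisfies
\[
M(\phi,\alpha)\le4\kappa h+\frac{12}{\mu_f}\sqrt{\frac{\Delta L_f\eta}{a}} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

The second design belongs to the first class when $\kappa\ge2K'^2$. If $h\le\sqrt{\eta/L_f}$, the two bounds agree up to a factor $O(\sqrt\Delta)$. On a ring, $a=4\sin^2(\pi/n)$, so the best error in this regime is of order $n\sqrt{L_f\eta}/\mu_f$. This is $n$ times the guarantee for one agent with exact gradients.

\section{Examples}\label{sec:ex}
The potential simulated in~\cite{source} is~\eqref{eq:quad} with all edge weights equal to $4L_f$. The hexagon and the $2\times3$ rectangle used there both have $\lambda=4L_f$, well above the threshold. On a ring, $\lambda=16L_f\sin^2(\pi/n)$, which exceeds $L_f$ for $n\le12$ and is below $0.92L_f$ for $n\ge13$. With bounded gradient errors, this design therefore tracks on rings of up to twelve agents. On each larger ring it fails once $\kappa$ is large enough.

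The algorithm implemented in~\cite{source} replaces $\nabla f_k(x_k^{(i)})+\varepsilon_k^{(i)}$ in~\eqref{eq:dyn} by the simplex gradient. This is the least squares solution $g$ of the equations
\[
\frac{g^T(x^{(j)}-x^{(i)})}{\|x^{(j)}-x^{(i)}\|}=\frac{f_k(x^{(j)})-f_k(x^{(i)})}{\|x^{(j)}-x^{(i)}\|},\qquad\{i,j\}\in\mathcal E .
\]
Its error grows with the distances between agents, so it needs a separate argument. We lengthen the rectangle from three columns to eight.

\begin{thm}\label{thm:ladder}
Let $d=2$, let $\mathcal G$ and $\hat\bx$ be the $2\times8$ square grid of any spacing, and let $\phi$ be~\eqref{eq:quad} with weights $4L_f$. There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all $\eta>0$ and every step size, some sequence of fields satisfying Assumption~\ref{ass:field} has the following effect. Under the simplex gradient algorithm started at $\bx_0=\hat\bx$, the distance from every agent to the source tends to infinity. The same statement holds with exact gradients.
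\end{thm}
\begin{proof}See Appendix~\ref{app:ladder}.\end{proof}

Along this trajectory no two agents come closer than the grid spacing, and every agent keeps neighbours in two orthogonal directions. The failure is therefore unrelated to collinearity.

\section{Conclusion}\label{sec:conc}
For quadratic potentials and large condition numbers, the stiffness above which the composite law tracks every PL source is $L_f-\Theta(\mu_f)$. In other words, the slowest mode of the formation must essentially match the largest curvature of the field. General potentials with a sufficiently large growth constant face nearly the same requirement, and meeting it multiplies the tracking error by a factor of order $a^{-1/2}$ on graphs of bounded degree. Our results do not cover very soft potentials, whose growth constant is within a factor $K$ or $4K'^2$ of $\mu_f$, and we have not optimised these constants. For the simplex gradient we have given one counterexample; its threshold on general graphs remains open.

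\appendix

\section{Proof of Lemma~\ref{lem:pl}}\label{app:pl}
Write $\mu=\mu_f$ and $L=L_f$. The function $F(\by)=\sum_if(y^{(i)})$ is $L$-smooth and $\mu$-PL, and $G^*=F^*=nf^*$. Put
\[
v=P\by,\quad\bar\by=\by-v,\quad g=\nabla F(\by),\quad g_0=\nabla F(\bar\by),\quad r=\nabla G(\by)=g+\Lap\by .
\]
Since $Pg_0=0$, we have $\|Pg\|\le L\|v\|$. Also $(I-P)g=(I-P)r$ and $\Lap\by=Pr-Pg$. Hence $\|g\|$ and $\|\Lap\by\|$ are both at most $\|r\|+L\|v\|$, and
\begin{equation}\label{eq:gap}
2(G(\by)-G^*)\le\frac{\|g\|^2}\mu+\frac{\|\Lap\by\|^2}\lambda\le\Big(\frac1\mu+\frac1\lambda\Big)(\|r\|+L\|v\|)^2 .
\end{equation}
If $\lambda\ge2L$, then $2L\|v\|\le\|\Lap\by\|$ gives $L\|v\|\le\|r\|$. The right side of~\eqref{eq:gap} is then at most $6\|r\|^2/\mu$, as claimed.

In general we show that $\|v\|\le16\|r\|/\mu$. As $\lambda\ge15\mu/16$, this bounds~\eqref{eq:gap} by $\frac{31}{15}(17\kappa)^2\|r\|^2/\mu\le600\kappa^2\|r\|^2/\mu$. Suppose instead that $\|r\|<\mu\|v\|/16$. Then
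\[
g^Tv=r^Tv-v^T\Lap v\le-(L-\mu/8)\|v\|^2,
\]
and therefore
\[
\|g-g_0+Lv\|^2\le2L^2\|v\|^2+2Lg^Tv\le\tfrac14\mu L\|v\|^2 .
\]
The image of $g-g_0+Lv$ under $I-P$ is $(I-P)r-g_0$. Hence $\|g_0\|\le\frac9{16}\sqrt{\mu L}\,\|v\|$.

On the other hand, smoothness at $\by$ and at $\bar\by$ gives
\[
F(\by)-\tfrac12g^Tv-\tfrac L8\|v\|^2\le F(\bar\by+v/2)\le F(\bar\by)+\tfrac L8\|v\|^2 .
\]
So $F(\bar\by)-F^*\ge\frac3{16}L\|v\|^2$, and the PL inequality yields $\|g_0\|^2\ge\frac38\mu L\|v\|^2$. This is a contradiction, because $\frac38>(\frac9{16})^2$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We follow the single agent argument of~\cite{source}. Let $G_k$ be the function of Lemma~\ref{lem:pl} for $f_k$, and let $\by_k=\bx_k-\hat\bx$. Then $\by_{k+1}=\by_k-\alpha(\nabla G_k(\by_k)+\be_k)$, where each block of $\be_k$ has norm at most $L_fh+\bar\varepsilon$. Since $G_k$ is $(L_f+L_\phi)$-smooth,
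\[
G_k(\by_{k+1})\le G_k(\by_k)-\tfrac\alpha2\|\nabla G_k(\by_k)\|^2+\tfrac\alpha2\|\be_k\|^2 .
\]
Thus $\Gamma_k:=(G_k(\by_k)-G_k^*)/n$ satisfies
\[
\Gamma_{k+1}\le(1-\alpha\mu_G)\Gamma_k+\tfrac\alpha2(L_fh+\bar\varepsilon)^2+2\eta .
\]
By~\eqref{eq:qg}, $E_k\le h+\sqrt{2\Gamma_k/\mu_f}$, and the theorem follows.

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}
Constants in $O(\cdot)$ depend only on $\nu$. We choose $C_\nu$ last, so $\tau$, $\delta$ and $\delta^2/\tau$ may be assumed small. Fix the following functions on $\R$.
\begin{itemize}
\item $\sigma$ is smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.
\item $\chi$ is smooth with values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-\frac32,\frac32]$.
\item $V$ is smooth with $|V'|\le1$, equals the identity on $[-1,1]$ and vanishes outside $[-3,3]$.
\item $B(u)$ equals $2-u^2/2$ for $|u|\le1$, $(4-|u|)^2/6$ for $1\le|u|\le4$, and $0$ otherwise.
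\item $A(0)=0$. On $[-1,3]$, $A'$ interpolates linearly between $(-1,-3)$, $(0,0)$, $(1,1)$ and $(3,1)$. Elsewhere $A'(t)=t-2$. Thus $\frac13\le A'(t)/t\le3$ for $t\neq0$.
\end{itemize}
Put $t=2+\delta w$ and $\tilde B=(\ell+\frac16)B+\omega\chi$. Since $B>1$ on the support of $\chi$, we have $\tilde B\ge0$. Define
\[
f=\frac{u^2}{12}+A(t)+\sigma(t)\tilde B(u)-\tau\,b(u)\chi(u)V\Big(\frac{\delta w}\tau\Big)+\frac{\delta^2}2\|z\|^2 .
\]
The fourth term is the notch. It is $O(\tau)$ and is supported in $N:=\{|u|\le\frac32,\ 1\le t\le3\}$.

\emph{The three properties.} On $Q$ we have $\sigma=\chi=A'=1$ and the notch equals $-\delta b(u)w$, which gives the first. Since $\sigma(t)=O(t^2)$,
\begin{equation}\label{eq:sandwich}
\tfrac1{12}(u^2+t^2)\le f-\tfrac{\delta^2}2\|z\|^2\le O(u^2+t^2),
\end{equation}
which gives the second. The operator $f\mapsto2f-x^T\nabla f$ annihilates quadratic forms. It maps $A(t)$ to a function that is $O(1)$, because $A(t)-\delta^2w^2/2$ is locally constant for $t\notin[-1,3]$. It maps the third and fourth terms to $O(1)$ functions, because $\sigma'$, $\tilde B$, $\chi$ and $V$ have compact support. Finally $\partial f/\partial\ell=\sigma B\in[0,2]$.

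\emph{Smoothness.} The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. As $-1\le B''\le\frac13$ and $\ell\ge\frac13$,
\begin{equation}\label{eq:curv}
\big|\tfrac16+\sigma(\ell+\tfrac16)B''\big|\le\ell .
\end{equation}
Hence $|f_{uu}|\le\ell+O(\tau)$. Moreover $f_{uw}=O(\delta)$, and $|f_{ww}|=O(\delta^2/\tau)\le\ell/2$. For a unit vector $(c_1,c_2)$ it follows that
\[
|f_{uu}c_1^2+2f_{uw}c_1c_2+f_{ww}c_2^2|\le\big(|f_{uu}|+2f_{uw}^2/\ell\big)c_1^2+\ell c_2^2\le\ell+O(\tau).
\]
The remaining block of the Hessian is $\delta^2I$.

\emph{The PL inequality.} We claim that $\|\nabla f\|\ge\delta|t|/6$. Outside $N$ we have $f_w=\delta(A'+\sigma'\tilde B)$. The second summand is nonnegative and vanishes for $t\le0$, so $|f_w|\ge\delta|t|/3$. In $N$, if $|u|\le1/(2\nu)$, then $|b|\le\frac12$ and $f_w=\delta(1-b\chi V')\ge\delta/2$. In the rest of $N$, consider $u/6+(\ell+\frac16)B'(u)$. It equals $-\ell u$ for $|u|\le1$, and by~\eqref{eq:curv} its modulus is at least $\ell/2$ for $1\le|u|\le\frac32$. So $|f_u|\ge\ell/(2\nu)-O(\tau)\ge\delta/2$ there. As $t\le3$ in $N$, the claim follows.

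We also have $f_u=u/6+O(|t|)$ and $\|\nabla f\|\ge\delta^2\|z\|$. Together these give $\delta^2(u^2+t^2+\delta^2\|z\|^2)=O(\|\nabla f\|^2)$. By~\eqref{eq:sandwich}, $\delta^2f=O(\|\nabla f\|^2)$, as required.

\section{Proof of Lemma~\ref{lem:pin}}\label{app:pin}
We use the standard logarithmic cutoff, in disjoint balls around the distinct points. Let $p$ be one of them, put $\varrho=\|x-p\|$, and define
\[
U(x)=f(p)+\nabla f(p)^T(x-p)+\tfrac16\varrho^2-f(x).
\]
Then $|U|\le L\varrho^2$ and $\|\nabla U\|\le2L\varrho$. With $\sigma$ as in Appendix~\ref{app:ridge} and $\theta,\rho_0\in(0,\frac12]$, let $\zeta=\sigma(\theta\log(\rho_0/\varrho))$. This function equals $1$ for $\varrho\le\rho:=\rho_0e^{-1/\theta}$ and $0$ for $\varrho\ge\rho_0$. It satisfies $\|\nabla\zeta\|=O(\theta/\varrho)$ and $\|\nabla^2\zeta\|=O(\theta/\varrho^2)$.

The function $\tilde f=f+\zeta U$ has the required gradient near $p$, and almost everywhere
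\[
\nabla^2\tilde f=(1-\zeta)\nabla^2f+\tfrac13\zeta I+O(\theta L).
\]
So $\tilde f$ is $L'$-smooth for small $\theta$. As $\rho_0\to0$, $\tilde f-f\to0$ in $C^1$. Near $p$, both $f-f^*$ and $\frac12\|\nabla f\|^2-\frac\mu2(f-f^*)$ are bounded below by a positive constant. For small $\rho_0$ the same quantities for $\tilde f$ remain positive, which proves the other claims.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Dividing the fields, the potential and the errors by $\lambda$, and multiplying $\alpha$ by $\lambda$, leaves the dynamics and the statement unchanged. So assume $\lambda=1$, whence $\mu_f\le1/K$ and $L_f\ge1+K\mu_f$. Let $\nu=4n$, or $\nu=8$ for an equally weighted ring, and put $\delta^2=2C_\nu\mu_f$. Constants in $O(\cdot)$ depend only on $\nu$, and $K$ is chosen last.

\emph{A balanced configuration.} We find a model~\eqref{eq:model} with $\ell=1+O(\delta^2)$, $b(0)=0$, $\|b\|_{C^2}\le\nu$ and $\|\omega\|_{C^2}=O(\delta^2)$, and a configuration $\bp$ with $|u_i|\le1$ and $|w_i|=O(\delta)$, such that
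\begin{equation}\label{eq:bal}
\nabla q(p^{(i)})=-(\Lap\bp)^{(i)}\quad\text{for all }i .
\end{equation}
For a general graph let $\phi_0(\bx)=\frac12\bx^T\Lap\bx$. On centred configurations with $\|\bu\|=1$,
\[
\phi_0+\Theta\ge\tfrac12+\tfrac12\|\bw\|^2-n\delta\|\bw\|+\tfrac12\|\bz\|^2 .
\]
So $\phi_0+\Theta$ has a minimum $m$ on this set, attained at some $\bp$. An eigenvector for $\lambda$, with $\bw=0$ and $\bz=0$, shows that $m\le\frac12$. Hence $\|\bw\|\le2n\delta$ at $\bp$, and $m\ge\frac12-\frac12n^2\delta^2$. By homogeneity, $\bp$ minimises $\phi_0+\Theta-m\|\bu\|^2$ over all centred configurations. Lemma~\ref{lem:balance} with $\Psi(r)=mr^2$ gives~\eqref{eq:bal} and the stated bounds.

For the ring put $u_i=\cos(2\pi i/n)$, $b(u)=2u^2$ and $\psi=1-b$. The vectors $(u_i)$ and $(\psi(u_i))=(-\cos(4\pi i/n))$ are eigenvectors of $\Lap$, with eigenvalues $1$ and $\lambda'=4\cos^2(\pi/n)\in[1,4]$. Take $w_i=-\delta\psi(u_i)/\lambda'$, $z_i=0$, $\ell=1$ and $\omega=\delta^2\psi^2/(2\lambda')$. Then $\nabla q(p^{(i)})=(-u_i,-\lambda'w_i,0)$, which is~\eqref{eq:bal}.

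\emph{The fields.} For large $K$, Lemma~\ref{lem:ridge} applies with some $\tau=O(\delta^2)$ for which all $p^{(i)}$ lie in $Q$. The resulting smoothness constant is $1+O(\mu_f)<L_f$. Lemma~\ref{lem:pin} then gives $f\in\F(\mu_f,L_f)$ with $|2f-x^T\nabla f|\le2C_\nu$ and
\[
\nabla f(x)=-(\Lap\bp)^{(i)}+\tfrac13(x-p^{(i)})\quad\text{for }\|x-p^{(i)}\|\le\rho .
\]
Set $f_k(x)=R_k^2f(x/R_k)$, with $R_k^2=R_0^2+\eta k/C_\nu$. The derivative of $R^2f(x/R)$ with respect to $R$ has modulus at most $2C_\nu R$, so Assumption~\ref{ass:field} holds.

\emph{The trajectory.} Let $\be_k=\bx_k-R_k\bp$. If $\|\be_k\|\le\rho R_0$, then~\eqref{eq:dyn} reads
\[
\be_{k+1}=\big(I-\alpha(\tfrac13I+\Lap)\big)\be_k+\alpha\Lap\hat\bx-\alpha\boldsymbol\varepsilon_k-(R_{k+1}-R_k)\bp .
\]
The matrix has norm at most $1-\alpha/3$. The other terms are bounded uniformly in $k$ and in $R_0\ge1$, so their sum has norm at most $\alpha\rho R_0/3$ when $R_0$ is large. By induction, $\|\be_0\|<\rho R_0$ implies $\|\be_k\|\le\rho R_0$ for all $k$.

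The source has $w=-2R_k/\delta$, while every agent has $|w|\le R_k(\tau/\delta+\rho)\le R_k/\delta$. The squared distance is therefore at least $R_0^2/\delta^2+\eta k/(2C_\nu^2\mu_f)$. It remains to take $K\ge2C_\nu^2$ and $R_0\ge D$.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Rescale so that $s_\phi=1$, and hence $\mu_\phi\le1$. Put $\nu=4n$, $\delta^2=2C_\nu\mu_f$ and $\beta=\delta/\sqrt{\mu_\phi}\ge\delta$. The hypothesis gives $\sqrt{\mu_f/\mu_\phi}<1/K'$ and $L_f\ge1+K'\sqrt{\mu_f/\mu_\phi}$. For large $K'$, both $\beta$ and $\beta/(L_f-1)$ are therefore as small as we wish in terms of $n$. In particular we assume $n\beta\le0.02$. Constants in $O(\cdot)$ depend only on $n$.

\emph{A balanced configuration.} For centred $\bx$ write $r=\|\bu\|$ and $\varrho=\sqrt{\mu_\phi}\|\bx\|$. Then
\[
-n\beta r\varrho\le\Theta\le n\beta r\varrho+\tfrac12\beta^2\varrho^2 .
\]
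By Definition~\ref{def:pot} there is $c_0$ with $\phi\ge0.45r^2-c_0$ and $\phi\ge0.45\varrho^2-c_0$. Averaging these with weights $\frac89$ and $\frac19$, and adding $\Theta$, gives
\begin{equation}\label{eq:coercive}
\phi+\Theta\ge0.39r^2+0.04\varrho^2-c_0 .
\end{equation}
For $R>0$ define $\Psi$ by $\Psi(0)=0$ and
\[
\Psi'(r)=\max\{r/2,\ (1+5n\beta)\min(r,R)\}.
\]
It is convex and increasing, $\Psi(r)\le r^2$, and $\Psi(r)-r^2/4$ is bounded. By~\eqref{eq:coercive}, $J:=\phi+\Theta-\Psi(r)$ attains its minimum over centred configurations at some $\bx^\circ$.

Since $s_\phi=1$, there are centred configurations with $r=R\to\infty$ and $\phi=(\frac12+o(1))R^2$. The growth condition gives $\varrho\le(1+o(1))R$ for them. At these configurations
\[
J\le\big(n\beta+\tfrac12\beta^2-\tfrac52n\beta+o(1)\big)R^2 .
\]
So $J(\bx^\circ)\le-n\beta R^2$ for arbitrarily large $R$. From now on $r$ and $\varrho$ refer to $\bx^\circ$. By~\eqref{eq:coercive}, $r^2\ge0.04\varrho^2+n\beta R^2-c_0$. Thus we can make $r$ arbitrarily large, with $\varrho\le5r$.

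Let $\bp=\bx^\circ/r$, so that $\delta\|\bp\|\le5\beta$. Lemma~\ref{lem:balance} gives a model with $\frac12-5n\beta\le\ell\le1+10n\beta$. Lemma~\ref{lem:ridge} applies with $\tau=20\beta$ and yields a smoothness constant at most $1+O(\beta)<L_f$. Apply Lemma~\ref{lem:pin} and dilate by $r$. We obtain $f\in\F(\mu_f,L_f)$ whose source is at distance at least $r$ from every agent of $\bx^\circ$, and such that $F(\bx)=\sum_if(x^{(i)})$ satisfies
\begin{equation}\label{eq:Floc}
F(\bx^\circ+\be)=F(\bx^\circ)-\nabla\phi(\bx^\circ)^T\be+\tfrac16\|\be\|^2\quad\text{for small }\be .
\end{equation}

\emph{Stability.} The Hessian of $\Theta$ is $0$-homogeneous, so at $\bx^\circ$ its norm is $O(\delta+\delta\|\bp\|)=O(\beta)<\frac16$. The function $\Psi(\|\bu\|)$ is convex. Minimality of $J$ therefore implies, for small centred $\be$,
\[
\phi(\bx^\circ+\be)\ge\phi(\bx^\circ)+\nabla\phi(\bx^\circ)^T\be-\tfrac1{12}\|\be\|^2 .
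\]
By translation invariance this holds for all small $\be$. Adding~\eqref{eq:Floc}, we find $\rho'\in(0,1]$ such that $\hat f=F+\phi$ satisfies $\hat f(\bx^\circ+\be)\ge\hat f(\bx^\circ)+\|\be\|^2/12$ for $\|\be\|\le\rho'$.

A step of~\eqref{eq:dyn} does not increase $\hat f$, and it at most doubles $\|\be\|$ because $\nabla\hat f(\bx^\circ)=0$. Hence the open set defined by $\|\be\|<\rho'/2$ and $\hat f<\hat f(\bx^\circ)+\rho'^2/48$ is invariant. Taking $r\ge D+1$ completes the proof.

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
If $s_\phi\le L_f/2$, then $M(\phi,\alpha)=\infty$ by Theorem~\ref{thm:general}. Otherwise Lemma~\ref{lem:local} gives $1/\alpha\ge L_f/(2a)$. We may assume $\eta>0$. Let $T=\lfloor1/(3\alpha\mu_f)\rfloor$. Since $\kappa\ge3$, we have $T\ge1$ and hence $T\ge1/(6\alpha\mu_f)$. Put $R^2=\eta T/(2\mu_f)$ and
\[
f_k(x)=\mu_f\|x\|^2-t_k\,\mu_fR^2\sin(u/R),
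\]
where $t_k$ moves back and forth between $-1$ and $1$ in steps of $2/T$. The Hessian lies between $\mu_fI$ and $3\mu_fI$, and Assumption~\ref{ass:field} holds. When $t_k=\pm1$ the source has $u=\pm\xi R$, where $2\xi=\cos\xi$, so $\xi>0.4$.

The centroid is within $E_k$ of the source. The formation forces sum to zero, so the centroid moves by at most $3\alpha\mu_fE_k$ in one step. Over each sweep of $T$ steps,
\[
0.8R\le(2+3\alpha\mu_fT)\max E_k\le3\max E_k .
\]
Therefore $M^2\ge\eta/(170\alpha\mu_f^2)\ge L_f\eta/(340a\mu_f^2)$, which gives the lower bound.

For the upper bound, the eigenvalues of the unweighted Laplacian are at most $2\Delta$. So $\lambda=2L_f$ and $1/\alpha\le L_f(1+4\Delta/a)\le6\Delta L_f/a$. Now apply Theorem~\ref{thm:upper} with $\mu_G=\mu_f/6$ and $\bar\varepsilon=0$.

\section{Proof of Theorem~\ref{thm:ladder}}\label{app:ladder}
Let $h_0$ be the spacing and $\gamma=4L_f$. Choose coordinates in which the formation consists of the points $(\pm\hat y_j,\pm h_0/2)$, with $\hat y_j=(j-\frac12)h_0$ for $j=1,\dots,4$. Since $L_\phi\ge3\gamma$, we have $3\alpha\gamma\le1$. Inequalities between vectors or matrices are entrywise.

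\emph{A linear recursion.} Suppose that at iteration $k$ the agents are at $(\pm y_j,\pm h_0/2)$, with consecutive columns at least $h_0$ apart and in their original order. Suppose also that at these points the values and gradients of $f_k$ are those of $\mathrm{const}-\ell_ku^2/2$, with $\ell_k\ge0$. The slope between columns at $u$ and $u'$ is then $-\ell_k(u+u')/2$, and the slope within a column is zero. The simplex gradient at $(y_j,\pm h_0/2)$ is therefore $(-\ell_k(Sy)_j,0)$, and the gradient of the potential is $(\gamma(T(y-\hat y))_j,0)$, where
\[
S=\frac14\begin{bmatrix}1&1&0&0\\1&2&1&0\\0&1&2&1\\0&0&2&2\end{bmatrix},\qquad
T=\begin{bmatrix}3&-1&0&0\\-1&2&-1&0\\0&-1&2&-1\\0&0&-1&1\end{bmatrix}.
\]
For exact gradients, read $S=I$ throughout. The next state has the same symmetric form, and $\xi:=y-\hat y$ obeys
\begin{equation}\label{eq:rec}
\xi_{k+1}=M_k\xi_k+\alpha\ell_kS\hat y,\qquad M_k:=I-\alpha\gamma T+\alpha\ell_kS\ge0,\qquad\xi_0=0 .
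\end{equation}
The spacing condition is preserved as well. Let $e_1,\dots,e_7\ge0$ be the excesses of the gaps between columns over $h_0$, and set $e_0=e_8=0$. The formation term replaces $e_j$ by $(1-2\alpha\gamma)e_j+\alpha\gamma(e_{j-1}+e_{j+1})\ge0$. The field term displaces the columns by amounts that are nondecreasing from left to right.

\emph{The critical curvature.} The matrix $T^{-1}$ has entries $\min(i,j)-\frac12>0$, and $S\ge I/4$. So $(\gamma T)^{-1}S$ is positive. By Perron's theorem~\cite{hj} it has a positive eigenvector $v$, with eigenvalue $1/\ell_*$ equal to its spectral radius. Thus $\gamma Tv=\ell_*Sv$. For $y=(20,57,85,100)^T$ we have $\gamma Ty=L_f(12,36,52,60)^T$, while $Sy$ is either $(19.25,54.75,81.75,92.5)^T$ or $y$. In both cases $\frac35L_fSy\le\gamma Ty\le\frac23L_fSy$. Multiplying by $(\gamma T)^{-1}$ and then by a positive left Perron vector gives
\[
\tfrac35L_f\le\ell_*\le\tfrac23L_f .
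\]

\emph{Controlled stretching.} Scale $v$ so that $cv\le\hat y\le v$, with an absolute constant $c>0$. Let $\varrho_k^2=4+\theta k$ and $\ell_k=\ell_*(1-1/\varrho_k)$, where $\theta>0$ is small enough that $\varrho_{k+1}-\varrho_k\le\alpha\ell_*/4$. Then $\ell_*/2\le\ell_k\le\ell_*$ and $M_kv=v-\alpha\ell_*Sv/\varrho_k$. We claim that the solution of~\eqref{eq:rec} satisfies
\[
\tfrac c4(\varrho_k-2)v\le\xi_k\le\varrho_kv .
\]
This is true for $k=0$. If it holds for $k$, then
\begin{align*}
\xi_{k+1}&\le\varrho_kv-\alpha\ell_*Sv+\alpha\ell_kSv\le\varrho_{k+1}v,\\
\xi_{k+1}&\ge\tfrac c4(\varrho_k-2)v-\tfrac c4\alpha\ell_*Sv+\tfrac c2\alpha\ell_*Sv\ge\tfrac c4(\varrho_{k+1}-2)v,
\end{align*}
where the last step uses $Sv\ge v/4$. Consequently $\frac c4\varrho_kv\le\hat y+\xi_k\le2\varrho_kv$. With $R_k:=2\varrho_k\max_jv_j$, every agent therefore satisfies $c_1\le|u|/R_k\le1$ and $|w|\le R_k$, for an absolute constant $c_1>0$.

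\emph{The fields.} Fix a smooth $b$ with $b(0)=0$ and $b(u)=1$ for $|u|\ge c_1$, and let $\nu=\|b\|_{C^2}$. Let $f^\ell$ be the function of Lemma~\ref{lem:ridge} with $\omega=0$ and $\delta=\tau=1/(2C_\nu)$. Define
\[
f_k(x)=\ell_*R_k^2\,f^{1-1/\varrho_k}(x/R_k).
\]
Where $c_1R_k\le|u|\le R_k$ and $|w|\le R_k$, this equals $\mathrm{const}-\ell_ku^2/2$. By induction, the agents follow~\eqref{eq:rec}.

The smoothness constant of $f_k$ is at most $\frac32\ell_*\le L_f$. Its PL constant is at least $\frac35L_f\delta^2/C_\nu=:L_f/\kappa_0$. By the third property in Lemma~\ref{lem:ridge},
\[
|f_{k+1}-f_k|\le\ell_*\Big[\tfrac12C_\nu(R_{k+1}^2-R_k^2)+2R_k^2\big(\varrho_k^{-1}-\varrho_{k+1}^{-1}\big)\Big].
\]
The right side is at most a constant multiple of $\theta$, uniformly in $k$, so Assumption~\ref{ass:field} holds for small $\theta$. The agents remain on the lines $w=\pm h_0/2$, while the source has $w=-2R_k/\delta\to-\infty$.

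\end{document}
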